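# Node Weighted Scheduling without Fluid Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Gupta, Sanghavi and Shroff that every Lazy Heaviest Port First (LHPF) policy is throughput optimal in an input-buffered crossbar switch. If the arrivals at each port obey a strong law of large numbers with rate at most one, then the switch is rate stable. The proof has two steps. A pigeonhole argument on an edge coloring shows that every port of nearly maximum weight is scheduled. A one-slot induction then bounds the queues by the fluctuation of the arrivals. The proof uses no fluid model and quotes no outside result.

## 1. Introduction

In each time slot, an input-buffered crossbar switch moves packets along a matching between its inputs and its outputs. Gupta, Sanghavi and Shroff [3] proposed choosing this matching according to the total queues at the ports. Their LHPF policies serve the heaviest ports, down to the lowest feasible weight, and may ignore all the others. Their main theorem says that this is enough for full throughput.

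Their proof constructs fluid limits and differentiates the largest fluid queue. It then returns to the discrete system, where Hall's theorem and a lemma on merging two matchings show that the ports heaviest in the limit are served. A theorem of Dai and Prabhakar converts stability of the fluid model into stability of the switch.

In this paper we work with the discrete system throughout. Once the fluctuation of the arrivals is subtracted from the queues, the largest port weight satisfies a drift inequality in every single slot.

### 1.1 Main Results

The *weight* of a port is the number of packets waiting to be sent from it (for an input) or to it (for an output). We use the following definitions from [3].

**Lazy Heaviest Port First (LHPF):** The *threshold* of a matching is the least positive integer $l$ for which it matches every port of weight at least $l$. An *LHPF matching* is one of minimum threshold. An *LHPF policy* uses such a matching in every slot, with ties broken in any way.

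**Throughput optimality:** The switch is *rate stable* if, with probability one, every queue at time $n$ is $o(n)$. Departure rates then equal arrival rates. A policy is *throughput optimal* if the switch is rate stable whenever the arrivals at each port obey a strong law of large numbers with rate below one.

We prove that every LHPF policy is throughput optimal (Theorem 1). The proof also allows rates equal to one and any finite initial loading, and it gives an explicit bound on the queues along each sample path. The complete argument consists of Lemma 1, Lemma 2 and the proof of Theorem 1.

### 1.2 Related Work

**Fluid models.** The proof in [3] relies on the fluid limit methods of Dai [1] and of Dai and Prabhakar [2]. Tabatabaee and Tassiulas [11] use fluid models to prove full throughput for their MNCM policies, which match all ports above a threshold. Sang, Gupta and Ji [9] use them for a node-based policy on general graphs. Earlier, Mekkittikul and McKeown [7] treated one LHPF policy, maximum vertex-weighted matching, as a maximum edge-weighted matching with suitable weights. That approach does not cover the whole class, whose matchings need not even be maximal.

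We keep from [3] the idea of following the heaviest port. The fact that ports of nearly maximum weight can be matched together is also not new. It is implicit in [3], and [9] obtains it from graph factor theory with the same fraction of the maximum that we use. We derive it by counting missing colors in König's edge coloring [5], a standard device in coloring theory.

**Deterministic bounds.** The closest earlier bound is in [11], which bounds the buffers of MNCM policies under admissible $(\sigma,\rho)$-regulated traffic. Regulated traffic has bounded bursts, which the strong law does not guarantee; for strong-law arrivals, [11] uses a fluid model. Our account of [11] is based on its published abstract, and we claim no priority for the regulated case.

Sharifnassab, Tsitsiklis and Golestani [10] bound the distance between queues and fluid solutions by the largest cumulative fluctuation of the arrivals. Our bound uses the same quantity. Their result concerns Max-Weight policies and rests on a sensitivity theorem for subgradient systems. Finally, the difference between nominal and actual service, which we use in the analysis, is familiar as a "credit" in switch scheduling [4].

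## 2. Preliminaries

**Switches:** The switch has $N_1$ inputs and $N_2$ outputs, so $P=N_1+N_2$ ports in all. We view the waiting packets as a bipartite multigraph on the ports, with one edge for each packet. The weight of a port is its degree. In slot $s=0,1,2,\dots$ the policy picks a matching $M(s)$ in this multigraph. The packets of $M(s)$ leave, and new packets may arrive before the next matching is picked.

**Notation:** Let $q_i(s)$ be the weight of port $i$ when $M(s)$ is picked, and let $\Delta(s)=\max_i q_i(s)$. Let $a_i(s)$ count the arrivals at port $i$ up to that moment, excluding the initial loading, so that $a_i(0)=0$. A packet counts as an arrival at both its input and its output. Let $d_i(s)$ be the number of matchings among $M(0),\dots,M(s-1)$ that match $i$. Then

$$
q_i(s)=q_i(0)+a_i(s)-d_i(s). \tag{1}
$$

We need one classical fact, and we include its usual proof.

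**Lemma 1 (König [5]).** *If every port has weight at most $\Delta$, the packets can be colored with $\Delta$ colors so that each color class is a matching.*

*Proof:* Color the packets one at a time. Suppose the next one joins input $i$ to output $j$. Fewer than $\Delta$ packets are already colored at each of these ports, so some color $\alpha$ is missing at $i$ and some color $\beta$ is missing at $j$. If $\alpha$ is also missing at $j$, use it.

Otherwise, the packets colored $\alpha$ or $\beta$ form disjoint paths and cycles, and $j$ is an endpoint of one of the paths. Followed from $j$, this path enters inputs only along packets colored $\alpha$, so it avoids $i$. Exchange $\alpha$ and $\beta$ on the path. Now $\alpha$ is missing at both $i$ and $j$, and we use it. ∎

## 3. LHPF Policies

The following is the only property of LHPF matchings that we use.

**Lemma 2.** *Let $\Delta$ be the largest port weight. An LHPF matching matches every port of weight greater than $(1-1/P)\Delta$.*

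*Proof:* Call these ports *heavy*. If $\Delta=0$ there are none. Otherwise, color the packets with $\Delta$ colors as in Lemma 1. A port of weight $q$ misses exactly $\Delta-q$ colors, so a heavy port misses fewer than $\Delta/P$. There are at most $P$ heavy ports, so together they miss fewer than $\Delta$ colors. Hence some color class matches every heavy port.

This matching has threshold at most $\lfloor(1-1/P)\Delta\rfloor+1$. The threshold of an LHPF matching is no larger, so it too matches every heavy port. ∎

## 4. Throughput Optimality of LHPF Policies

As in [3], assume that with probability one

$$
\lim_{n\to\infty}\frac{a_i(n)}{n}=\lambda_i \quad\text{for every port } i. \tag{2}
$$

Define the slack and the *fluctuation* of the arrivals by

$$
\epsilon^*=\min_i\,(1-\lambda_i),
\qquad
e(n)=\max_i\ \max_{0\le s\le n}\ |a_i(s)-\lambda_i s| .
$$

**Lyapunov function.** In (1), replace the arrivals by their nominal values and keep the actual departures:

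$$
x_i(s)=q_i(0)+\lambda_i s-d_i(s),
\qquad
V(s)=\max_i x_i(s).
$$

These quantities are used only in the analysis, and they may be negative.

**Proof Intuition.** When $\lambda_i\le1$, the value $x_i$ cannot grow in a slot in which port $i$ is served, however many packets arrive. By Lemma 2, an unserved port trails the heaviest port by a fixed fraction of the maximum weight. If $V$ is large compared with the fluctuation, then $x_i$ at such a port is too far behind to affect the maximum in one slot.

**Theorem 1.** *Suppose that (2) holds with $\lambda_i\le 1$ for every port $i$. Under any LHPF policy and from any finite initial loading, every sample path satisfies*

$$
\Delta(n)\ \le\ \max\bigl\{\Delta(0)-\epsilon^* n,\ \ P(2e(n)+1)\bigr\}+e(n)
\qquad (n\ge 0), \tag{3}
$$

*and $\Delta(n)/n\to0$ with probability one. In particular, every LHPF policy is throughput optimal.*

*Proof:* Fix a sample path and a time $n$. Write $e=e(n)$ and $K=P(2e+1)$. By (1),

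$$
|x_i(s)-q_i(s)|\le e \quad\text{for all } i \text{ and all } s\le n. \tag{4}
$$

We claim that for every $s<n$,

$$
V(s+1)\ \le\ \max\{V(s),K\}-\epsilon^*. \tag{5}
$$

Put $B=\max\{V(s),K\}$, so that $\Delta(s)\le B+e$ by (4). Consider any port $i$.

- If $M(s)$ matches $i$, then $x_i(s+1)=x_i(s)-1+\lambda_i\le B-1+\lambda_i$.
- If not, then (4), Lemma 2 and $B/P\ge 2e+1$ give
$$
x_i(s)\ \le\ \Bigl(1-\frac1P\Bigr)(B+e)+e\ \le\ B-\frac BP+2e\ \le\ B-1 .
$$
So again $x_i(s+1)=x_i(s)+\lambda_i\le B-1+\lambda_i$.

Since $1-\lambda_i\ge\epsilon^*$, this proves (5). Now $V(0)=\Delta(0)$ and $\epsilon^*\ge0$, so induction gives $V(s)\le\max\{\Delta(0)-\epsilon^*s,\,K\}$ for all $s\le n$. Taking $s=n$ and using (4) gives (3).

Finally, take a sample path on which (2) holds, and let $\delta>0$. We have $|a_i(s)-\lambda_i s|\le\delta s$ for all but finitely many pairs $(i,s)$. Hence $e(n)\le C+\delta n$ for some $C$ independent of $n$. As $\delta$ was arbitrary, $e(n)/n\to0$, and (3) gives $\Delta(n)/n\to0$. ∎

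**Remarks:**

- The queue for an input-output pair is at most $\Delta(n)$. So every pair that has an arrival rate has the same departure rate, which is rate stability in the form used in [2].
- The condition $\lambda_i\le1$ is necessary for rate stability under any policy, because $d_i(n)\le n$.
- The fluid drift estimate of [3] also follows. Suppose $q_i(\lfloor rt\rfloor)/r\to Q_i(t)$ along a sequence $r\to\infty$, on an arrival path satisfying (2); the initial loading may depend on $r$. Apply (3) between slots $\lfloor rt\rfloor$ and $\lfloor r(t+h)\rfloor$. The fluctuation over this interval is at most $2e(\lfloor r(t+h)\rfloor)=o(r)$, so for all $t,h\ge0$,
$$
\max_i Q_i(t+h)\ \le\ \max\Bigl\{\max_i Q_i(t)-\epsilon^*h,\ 0\Bigr\}.
$$

## 5. Discussion

LHPF policies are stable because they serve every port within a fixed *fraction* of the maximum weight. This margin grows with the queues, while the strong law keeps the fluctuation of the arrivals sublinear. Inequality (5) compares the two directly. It replaces the construction of fluid limits, the passage between fluid time and time slots, and the theorem linking fluid stability to rate stability. The coloring argument treats inputs and outputs together, so no matchings have to be merged.

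The bipartite structure enters only through Lemma 1. This settles one case of a question raised in [3], on scheduling the most congested cliques of a conflict graph. Let the queues be the vertices of a finite graph, and in each slot let one packet leave each queue in an independent set of nonempty queues. Regard each maximal clique as a port, whose weight is the total of its queues. A schedule removes at most one packet from each port, so thresholds and LHPF policies can be defined as before.

Suppose the conflict graph is *perfect*, meaning that every induced subgraph has chromatic number equal to its clique number. Lovász [6] showed that replacing the vertices of a perfect graph by cliques, possibly empty, yields a perfect graph. Replacing each queue by its packets therefore splits the packets into $\Delta$ feasible schedules, which is the conclusion of Lemma 1. Lemma 2 and Theorem 1 then hold with the same proofs, with $P$ the number of maximal cliques. Thus, on a perfect conflict graph, every LHPF policy is rate stable whenever the arrivals to each maximal clique obey a strong law with rate at most one. We make no claim about the cost of computing these schedules; see [8] for background on perfect graphs.
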